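# Continuous feedback stabilization of the hybrid linear inverted pendulum with non-overlapping footprints from every strictly recoverable state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid linear inverted pendulum of Bertollo, Lunardi, Del Prete and Zaccarian, in which the center of mass triggers the foot switches and the center of pressure is bounded. Their theorem certifies convergence to a periodic gait from an ellipsoid of tracking errors. Assuming that the foot is no longer than the step, we determine all the states from which the robot can keep walking with some margin on its input and timing constraints. The closure of this set contains the basin of attraction of every admissible controller. We construct a Lyapunov function on the whole set and a continuous static feedback under which every solution starting there is complete and converges exponentially to the gait. With a bounded timer, no saturated linear feedback does the same. Finally, for each foot length strictly between one and two step lengths, we exhibit a gait for which our stabilization result fails.

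## 1 Introduction

A walking controller is useful only if it brings the robot back to its gait after a sizeable perturbation. Contact forces are limited, so some perturbations cannot be rejected at all. Two questions follow: which states can be recovered, and can one regular feedback law recover all of them?

These questions are usually studied on the linear inverted pendulum model (LIPM) [2]. Its capturable states were computed in [3], and its viability kernel with adjustable footsteps in [4, 5]. Those works concern stopping or not falling, rather than catching up with a timed reference on prescribed footholds. For richer models, regions of attraction of hybrid limit cycles are computed on a grid by Hamilton–Jacobi methods in [6], with a switching controller, and invariant tubes are verified numerically in [7]. For saturated linear systems without jumps, stabilization on the null controllable region is classical [8], and [9] gives a continuous solution for a planar saddle. In general, however, states that can be recovered one by one may not be recoverable by a single continuous feedback [10].

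The closest work is that of Bertollo, Lunardi, Del Prete and Zaccarian [1]. They cast the LIPM in the framework of [11], with position-triggered steps and a reference parametrized by a timer. Their Theorem 1 states that a saturated linear feedback, tuned by linear matrix inequalities, makes the gait locally asymptotically stable, and it gives an ellipsoidal estimate of the basin. They observe that this estimate is conservative. They leave open the characterization of the states with complete solutions, and the use of other Lyapunov functions and nonlinear stabilizers.

In this paper we answer both questions for that model, provided that consecutive footprints do not overlap, as in both examples of [1]. We replace the ellipsoid by an explicit set which, up to its boundary, is the largest possible basin of any controller. We then attain this set with a continuous static feedback that is smooth away from the gait. Our Lyapunov function is built from nested controlled invariant sets, a well-known idea [12]. The difficulty is that the arrival time is free and the robot may rock backwards to gain energy, so that the underlying optimization is not convex. We prove that its solution is nevertheless unique, and we obtain the feedback by averaging that solution over a short time.

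As in the theory of [1], we treat only the longitudinal motion. Section 2 describes the model and the recoverable states. Section 3 constructs the feedback, and Section 4 proves the main theorem. Section 5 compares it with [1] and shows that the restriction on the foot length cannot be dropped. Three lemmas are proved in the appendices.

## 2 Hybrid model

### 2.1 Longitudinal dynamics and reference signal

We scale time so that the natural frequency $\omega$ of the pendulum equals one. Let $r>0$ be half the step length, $a>0$ half the foot length and $T>0$ the nominal step duration. The state $z=(p,v,\tau)$ collects the position of the center of mass relative to the stance foot, its velocity and a timer. The center of pressure $u$ is a measurable input with $|u|\le a$, and

$$
\begin{aligned}
&\dot p=v,\quad \dot v=p-u,\quad \dot\tau=1, && z\in\mathcal C:=[-r,r]\times\mathbb R\times[-h,T+h],\\
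&z^+=(-r,\,v,\,\tau-T), && z\in\mathcal D:=\{z\in\mathcal C:p=r\}.
\end{aligned}\tag{1}
$$

The model of [1] has $h=T$. We allow any $h\in(0,\infty]$, where $h=\infty$ means $\tau\in\mathbb R$. Except in Proposition 4, we assume

$$a\le r.\tag{2}$$

Let $\bar v:=r\coth(T/2)$, and let $x_r(\tau)$ be the motion of $(p,v)$ with $u=0$ and $x_r(0)=(-r,\bar v)$. Then $x_r(T)=(r,\bar v)$. The set to be stabilized is

$$\mathcal A:=\{(x_r(\tau),\tau):\tau\in[0,T]\}.$$

The *landing* associated with a jump is the pair $(\theta,w):=(\tau-T,v)$, consisting of a delay and a speed. A *walk* is a solution with infinitely many jumps. With $\mathcal Z:=\mathcal C\setminus\{p=r,\ v\le0\}$, we define the *recoverable* and *strictly recoverable* states as

$$
\begin{aligned}
\mathcal R&:=\{z\in\mathcal Z:\text{ there is a walk from }z\},\\
\mathcal B&:=\{z\in\mathcal Z:\text{ there is a walk from }z\text{ with }\|u\|_\infty<a,\ \textstyle\sup_j|\theta_j|<h\}.
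\end{aligned}
$$

The *basin* of a controller is the set of states from which all maximal solutions are complete and converge to $\mathcal A$. Such solutions have a bounded timer, so they are walks. A state in $\mathcal C\setminus\mathcal Z$ can jump to $p=-r$, $v\le0$, after which no further jump is possible (see Appendix A). Hence every basin is contained in $\mathcal R$.

### 2.2 Single-step dynamics

Fix $z\in\mathcal Z$ and consider the flow equations without state constraints. If $(p_0,v_0)$ denotes the response to $u=0$, then

$$
(p,v)(s)=(p_0,v_0)(s)-\int_0^sG(s-\rho)u(\rho)\,d\rho,\qquad G:=(\sinh,\cosh).\tag{3}
$$

In particular, a larger input gives a smaller position and a smaller velocity. We say that $u$ *arrives* at time $s\ge0$ if $p(s)=r$. Its landing is then $(\tau+s-T,v(s))$.

**Lemma 1.** *Let $z\in\mathcal Z$ and $0<b\le r$, and consider inputs with $|u|\le b$.*

*(i) An input arrives at most once. If it arrives at $s$, then $v(s)>0$, $|p|<r$ on $(0,s)$, and $p>r$ after $s$.*

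*(ii) The arrival times form the possibly empty interval*
$$J_b:=\{s\ge0:|p_0(s)-r|\le b(\cosh s-1)\}.$$
*The inequality is strict exactly in its interior, and $J_b$ is not a singleton if $p(0)<r$. For $s\in J_b$, the landing speeds fill $[\underline w_b(s),\overline w_b(s)]$, where*

$$
\begin{aligned}
\overline w_b(s)&=v_0(s)-b\sinh s+\sqrt{\big(b(1+\cosh s)+r-p_0(s)\big)^2-4b^2},\\
\underline w_b(s)&=v_0(s)+b\sinh s-\sqrt{\big(b(1+\cosh s)-r+p_0(s)\big)^2-4b^2}.
\end{aligned}
$$

*The only input attaining $\overline w_b(s)$ equals $b$ and then $-b$. The only input attaining $\underline w_b(s)$ equals $-b$ and then $b$. Either arc may be empty.*

*(iii) Suppose that $u$ arrives at $s>0$ with landing $Y=(\theta,w)$. Every $Y'$ near $Y$ is the landing of an input of amplitude at most $\|u\|_\infty+C|Y'-Y|$. The constant $C$ and the size of the neighborhood are uniform for $(s,w)$ in compact subsets of $(0,\infty)^2$.*

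The proof is in Appendix A.

Under a constant input $u\in[-r,r]$, the orbital energy $v^2-(p-u)^2$ is conserved [2], and $p+v-u$ is proportional to $e^t$. Since $p+v>r$ at an arrival, such an input arrives if and only if $p+v>u$. Thus a full step starting at $p=-r$ with speed $w>r+u$ ends with speed $w'=\sqrt{w^2-4ru}$ and lasts

$$
\sigma_u(w)=\ln\frac{w'+r-u}{w-r-u}=\int_{-r}^r\frac{d\rho}{\sqrt{w^2-(r+u)^2+(\rho-u)^2}}.\tag{4}
$$

Set $\sigma_u(w)=\infty$ for $w\le r+u$. Where finite, $\sigma$ is smooth, increasing in $u$, and satisfies $\partial_w\sigma<0$. By (3), the step lasts $T$ exactly when

$$w=\bar v+u\tanh(T/2),\quad\text{and then}\quad w'=2\bar v-w.\tag{5}$$

### 2.3 Recoverable landings

For $0<c\le r$, put $w_c^\pm:=\bar v\pm c\tanh(T/2)$, so that $(w_c^+)^2-(w_c^-)^2=4rc$. With inputs bounded by $c$, a robot slower than $w_c^-$ must lose time, and a robot faster than $w_c^+$ must gain time. The unavoidable totals are

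$$
\begin{aligned}
\Phi_c^+(w)&:=\sum_{j\ge0}\Big[\sigma_{-c}\big(\sqrt{w^2+4rcj}\big)-T\Big]_+,\\
\Phi_c^-(w)&:=\sum_{j\ge0}\Big[T-\sigma_{c}\big(\sqrt{[w^2-4rcj]_+}\big)\Big]_+,
\end{aligned}\tag{6}
$$

where $[x]_+=\max\{x,0\}$. In each sum, the nonzero terms form a finite initial segment.

Both functions are continuous in $(c,w)$ with values in $[0,\infty]$, and nonincreasing in $c$. The function $\Phi_c^+$ is nonincreasing in $w$, vanishes exactly for $w\ge w_c^-$, and is infinite exactly for $w\le r-c$. The function $\Phi_c^-$ is nondecreasing in $w$, vanishes exactly for $w\le w_c^+$, and is unbounded. Therefore, for $0<k<\infty$, the set

$$
S(c,k):=\{(\theta,w):w>0,\ \ \theta+\Phi_c^+(w)\le k,\ \ -\theta+\Phi_c^-(w)\le k\}
$$

is a compact subset of $[-k,k]\times(0,\infty)$.

**Proposition 1.** *A landing $(\theta_0,w_0)$ can be followed by infinitely many steps with $|u|\le c$ and $|\theta_j|\le k$ for all $j\ge0$ if and only if it belongs to $S(c,k)$.*

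**Proof.** *Sufficiency.* After a landing $(\theta,w)\in S(c,k)$, apply the constant input

$$u=\mathrm{sat}_c\big((w-\bar v)\coth(T/2)\big),\tag{7}$$

where $\mathrm{sat}_c$ is the projection onto $[-c,c]$. Let $(\theta',w')$ be the next landing.

- If $w\in[w_c^-,w_c^+]$, then (5) gives $\theta'=\theta$ and $w'\in[w_c^-,w_c^+]$.
- If $w<w_c^-$, then $\theta'>\theta$, $w'<w_c^+$ and $\theta'+\Phi_c^+(w')=\theta+\Phi_c^+(w)$.
- If $w>w_c^+$, then $\theta'<\theta$, $w'>w_c^-$ and $-\theta'+\Phi_c^-(w')=-\theta+\Phi_c^-(w)$.

In all cases $(\theta',w')\in S(c,k)$.

*Necessity.* Consider any step from speed $w$ to speed $w'$. By (3), it lasts at least $\sigma_{-c}(w)$, so $w>r-c$. The quantity $E=v^2-(p+c)^2$ is initially positive, is nonpositive when $v=0$, and satisfies $\dot E=-2v(u+c)$. Looking at the last interval on which $v>0$, we see that its final value does not exceed its initial value. This means $w'^2\le w^2+4rc$.

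By induction, the step after landing $j$ lasts at least $\sigma_{-c}(\sqrt{w_0^2+4rcj})$. Summing over the $n$ nonzero terms in (6) gives $k\ge\theta_n\ge\theta_0+\Phi_c^+(w_0)$.

If $w>r+c$, then $v^2-(p-c)^2$ starts positive and is nondecreasing while $v>0$. Hence $v$ never vanishes, $w'^2\ge w^2-4rc$, and the step lasts at most $\sigma_c(w)$. The same induction gives $-k\le\theta_0-\Phi_c^-(w_0)$. ∎

## 3 Feedback control selection

We tighten the constraints according to a level $\ell\in[0,1]$:

$$
b_\ell:=\ell a,\qquad c_\ell:=\frac{15+\ell}{16}\,b_\ell,\qquad
h_\ell:=\begin{cases}\ell h,&h<\infty,\\ \ell/(1-\ell),&h=\infty.\end{cases}\tag{8}
$$

Let $S_\ell:=S(c_\ell,h_\ell)$ when $0<h_\ell<\infty$, and $S_0:=\{(0,\bar v)\}$. These sets increase with $\ell$.

An *$\ell$-plan* for $z\in\mathcal Z$ is an input with $|u|\le b_\ell$ that lands in $S_\ell$. The gap between $b_\ell$ and $c_\ell$ will produce a strict decrease at jumps. By Proposition 1, $z\in\mathcal B$ if and only if $z$ has an $\ell$-plan for some $\ell<1$. We define

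$$V(z):=\inf\{\ell:\ z\text{ has an }\ell\text{-plan}\},\qquad z\in\mathcal B.$$

Among the speeds in Lemma 1(ii), the one nearest to $\bar v$ minimizes both $\Phi^+$ and $\Phi^-$. Thus, for $0<\ell<1$, an $\ell$-plan of duration $s$ exists if and only if $s\in J_{b_\ell}$ and both of

$$
f_\ell^+(s):=\tau+s-T+\Phi_{c_\ell}^+(\overline w_{b_\ell}(s)),\qquad
f_\ell^-(s):=T-\tau-s+\Phi_{c_\ell}^-(\underline w_{b_\ell}(s))\tag{9}
$$

are at most $h_\ell$.

We need two lemmas, proved in Appendices B and C. The first describes how $S_\ell$ varies with $\ell$. The second takes the place of convexity in the arrival time.

**Lemma 2.** *Let $\bar\ell\in(0,1]$ with $h_{\bar\ell}<\infty$. There is $C>1$ such that, for all $\ell\in(0,\bar\ell]$:*

*(i) $S_\ell$ contains the disk of radius $\ell/C$ about $(0,\bar v)$, and is contained in the disk of radius $C\ell$;*

*(ii) if $\ell<1$, the $\epsilon$-neighborhood of $S_\ell$ lies in $S_{\ell+C\epsilon}$ for all sufficiently small $\epsilon>0$;*

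*(iii) for $0\le\epsilon\le\ell/C$, each point of $S_\ell$ is within $C\epsilon$ of $S_{\ell-\epsilon}$.*

**Lemma 3.** *Let $z\in\mathcal Z$ with $p<r$.*

*(i) For $0<\ell\le1$, the function $f_\ell^-$ is strictly decreasing on $J_{b_\ell}$.*

*(ii) For $0<\ell<1$ and $s_1<s<s_2$ in $J_{b_\ell}$, we have $f_\ell^+(s)<\max\{f_\ell^+(s_1),f_\ell^+(s_2)\}$ whenever this maximum is finite.*

**Proposition 2.** *The set $\mathcal B$ is open in $\mathcal C$. The function $V$ is continuous and vanishes exactly on $\mathcal A$, and $\{V\le\ell\}$ is closed in $\mathcal Z$ for every $\ell<1$.*

*Each $z\in\mathcal B$ has a unique $V(z)$-plan $u_z$. It takes the values $\pm aV(z)$ and switches at most once. Its duration $s(z)$ and landing $(\theta(z),w(z))$ are continuous in $z$. Extended by zero, $u_z$ is weak-$*$ continuous in $z$.*

**Proof.** *Compactness.* Let $z_n\to z\in\mathcal Z$ and $\ell_n\to\ell<1$, and let $u_n$ be an $\ell_n$-plan for $z_n$. Along a subsequence, the landings and durations converge, and the inputs converge weak-$*$. The limit landing is in $S_\ell$, by continuity of (6), or by Lemma 2(i) if $\ell=0$. By (3), the limit input is an $\ell$-plan for $z$. Hence the infimum defining $V$ is attained, and the sublevel sets are closed in $\mathcal Z$. A $0$-plan exists exactly on $\mathcal A$.

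*Continuity of $V$.* Arrivals are transversal by Lemma 1(i). So an $\ell$-plan for $z$, extended by zero and applied from a nearby state, lands near $S_\ell$. By Lemma 2(i)–(ii), $\mathcal B$ is open and $V$ is upper semicontinuous. Thus $V$ is continuous.

*Uniqueness.* This is clear if $V(z)=0$ or $p=r$, so let $\ell=V(z)>0$ and $p<r$. Suppose that two $\ell$-plans have different durations. By Lemma 3, any intermediate $s$ satisfies $f_\ell^\pm(s)<h_\ell$, and it is interior to $J_{b_\ell}$. These strict conditions persist when $\ell$ is slightly reduced, which contradicts $\ell=V(z)$. Hence the duration $s$ is unique.

The landing speeds of the $\ell$-plans then form a subinterval of $[\underline w_{b_\ell}(s),\overline w_{b_\ell}(s)]$. Suppose that one of them lies strictly between the two endpoints. Then $s$ is interior to $J_{b_\ell}$, and by continuity in $b$ the same landing is reached with amplitude less than $b_\ell$. Lemmas 2(iii) and 1(iii) now give an $(\ell-\epsilon)$-plan, again a contradiction. So the subinterval is a single endpoint, and Lemma 1(ii) determines the input.

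The continuity of the plan follows from compactness and uniqueness. ∎

The initial value of $u_z$ is a discontinuous function of $z$, so we use an average instead. For $z\in\mathcal B\setminus\mathcal A$ and $\ell=V(z)$, prolong $u_z$ beyond $s(z)$ by the constant

$$e(z):=b_\ell\,\mathrm{sat}_1\Big(\frac{w(z)-\bar v}{c_\ell\tanh(T/2)}\Big).$$

Given a continuous function $\gamma$ on $(0,1)$ with $0<\gamma(\ell)\le1-\ell$, set

$$
\eta(z):=\frac{\gamma(V(z))}{(1+\tau^2)\cosh s(z)},\qquad
\kappa^*(z):=\frac1{\eta(z)}\int_0^{\eta(z)}u_z(\rho)\,d\rho.\tag{10}
$$

By Proposition 2, $\kappa^*$ is continuous, and $|\kappa^*|\le aV$. Our controller is $u=\kappa(z)$, where $\kappa$ is any continuous function on $\mathcal B$ such that

$$\kappa=0\ \text{ on }\mathcal A,\qquad|\kappa-\kappa^*|\le aV\eta\ \text{ on }\mathcal B\setminus\mathcal A.\tag{11}$$

These conditions imply $|\kappa|\le aV(2-V)<a$, so the input is admissible and continuity at $\mathcal A$ is automatic. One may take $\kappa=\kappa^*$. Since the tolerance in (11) is positive and continuous, a partition of unity also gives a choice that is $C^\infty$ on $\mathcal B\setminus\mathcal A$.

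## 4 Main stability result

We write $|z|_{\mathcal A}$ for the distance from $z$ to $\mathcal A$.

**Theorem 1.** *Consider (1) with $0<a\le r$, $T>0$ and $h\in(0,\infty]$.*

*(i) A state $z\in\mathcal Z$ belongs to $\mathcal B$ if and only if some $s\in J_a$ satisfies*

$$\tau+s-T+\Phi_a^+(\overline w_a(s))<h,\qquad T-\tau-s+\Phi_a^-(\underline w_a(s))<h.\tag{12}$$

*Moreover, $\mathcal B\subset\mathcal R\subset\overline{\mathcal B}$, and $\mathcal R=\mathcal B$ if $h=\infty$. In particular, the basin of every controller with $|u|\le a$ is contained in $\overline{\mathcal B}$.*

*(ii) There is a function $\gamma$ for which every feedback (10)–(11) has the following properties. All maximal solutions starting in $\mathcal B$ remain in $\mathcal B$ and are walks, defined for all $t\ge0$. For each compact $K\subset\mathcal B$, there are $M,\lambda>0$ such that the solutions starting in $K$ satisfy*

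$$|z(t,j)|_{\mathcal A}\le Me^{-\lambda(t+j)}|z(0,0)|_{\mathcal A}.\tag{13}$$

**Proof.** *Item (i).* By monotonicity, $f_1^\pm\le f_\ell^\pm$, so an $\ell$-plan with $0<\ell<1$ implies (12). Conversely, assume (12). If $p<r$, we can take $s$ interior to $J_a$, and if $p=r$, then $s=0$. In both cases, $s\in J_{b_\ell}$ and $f_\ell^\pm(s)<h_\ell$ for $\ell$ near $1$. Hence $z\in\mathcal B$.

Now consider a walk from $z\in\mathcal R$, whose first flow has input $u$, duration $s$ and landing $Y$.

If $h=\infty$, the landing speed exceeds $r-a$, because another step follows. For $\ell$ near $1$, the input $\ell u$ lands near $Y$, and hence in $S_\ell$. So $z\in\mathcal B$.

If $h<\infty$, then $Y\in S_1$ by Proposition 1. Lemma 2(iii) gives $Y_\ell\in S_\ell$ with $Y_\ell\to Y$ as $\ell\to1$, which settles the case $s=0$. If $s>0$, integrate backwards from the pre-jump state of $Y_\ell$ with input $\ell u$. For $0<t<s$, the resulting states converge to $z(t,0)$, which is interior to $\mathcal C$. They therefore belong to $\mathcal B$ for $\ell$ near $1$. Letting $t\to0$ gives $z\in\overline{\mathcal B}$.

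*Item (ii).* We first show that there is a continuous nondecreasing function $C(\ell)\ge1/(1-\ell)$, independent of $\gamma$, such that on $\mathcal B\setminus\mathcal A$

$$
V(z^+)\le V-\frac{V}{C(V)}\ \text{ at jumps},\qquad
D^+V\le C(V)\,V\eta\cosh s\ \text{ along flows}.\tag{14}
$$

Here $D^+$ is the upper right Dini derivative and $s=s(z)$. It suffices to find a constant $C$ that works for $\ell=V(z)\le\bar\ell$, for each $\bar\ell<1$.

*Jumps.* If $z\in\mathcal D$, its landing is in $S_\ell$. From $z^+$, the input (7) with $c=c_\ell$ lands in $S_\ell$ again. Its duration and final speed lie in a compact subset of $(0,\infty)$ determined by $\bar\ell$.

By Lemmas 2(iii) and 1(iii), when $\epsilon/\ell$ is small, the set $S_{\ell-\epsilon}$ can be reached from $z^+$ with amplitude at most $c_\ell+C'\epsilon$. Since $b_\ell-c_\ell=a\ell(1-\ell)/16$, this amplitude is at most $b_{\ell-\epsilon}$ for $\epsilon=\ell/C$ with $C$ large. Thus $z^+\in\mathcal B$, and the first inequality holds.

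*Flows.* A solution can flow from $z$ only if $p<r$, so $s>0$. Write $b=b_\ell$ and $c=c_\ell$, and let $(\theta,w)$ be the landing of $u_z$. Let $u_0=\pm b$ be the first value of $u_z$, and $\delta\in(0,s]$ the length of its first arc. Put $\Delta:=\kappa^*(z)-u_0$.

For small $t>0$, consider the input that equals the closed-loop input on $[0,t]$ and $u_z$ afterwards. By (3) and (11), it yields

$$(p,v)(s)=(r,w)-\Delta\,t\,G(s)+O(\epsilon_t),\qquad\epsilon_t:=b\,\eta\,t\cosh s,$$

with an absolute constant in the error term once $t$ is small enough. There are three cases.

1. If $\delta\ge\eta$, then $\Delta=0$.

2. If $\delta<\eta$ and $\delta<s$, postpone the switch by the time $-\Delta t/(2u_0)\in[0,t]$. This adds $\Delta\,t\,G(s-\delta)+o(t)$ to $(p,v)(s)$. Since $|G(s)-G(s-\delta)|\le2\eta\cosh s$ and $|\Delta|\le2b$, we obtain $(p,v)(s)=(r,w)+O(\epsilon_t)$.

3. If $\delta=s<\eta$, then $(p,v)(s)=(r,w-\Delta t)+O(\epsilon_t)$ and $\Delta=(1-s/\eta)(e(z)-u_0)$. When $w\ge w_c^+$, we have $e(z)=b$ and $\Delta\ge0$. When $w\le w_c^-$, we have $e(z)=-b$ and $\Delta\le0$. Otherwise, $\Phi_c^\pm$ vanish near $w$. In each situation, $(\theta,w-\Delta t)\in S_\ell$ for small $t$.

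The speeds in $S_{\bar\ell}$ are bounded away from zero. Thus, in every case, an input of amplitude at most $b$ takes the closed-loop state at time $t$ to a landing within $C''\epsilon_t$ of $S_\ell$. Lemma 2(ii) gives the second inequality in (14).

*Lyapunov function.* For $\ell\in(0,1)$, define

$$
\mu(\ell):=\inf_{0<\ell'<1}\Big\{\frac{\ell'}{C(\ell')}+|\ell-\ell'|\Big\},\qquad
\chi(\ell):=\int_{1/2}^{\ell}\frac{2\,d\rho}{\mu(\rho)},\qquad
\gamma(\ell):=\frac{\mu(\ell)}{16\,\ell\,C(\ell)}.
$$

The function $\mu$ is $1$-Lipschitz and satisfies $\mu(\ell)\le\ell/C(\ell)\le\ell(1-\ell)$. Splitting the infimum at $\ell'=(1+\bar\ell)/2$ shows that $\mu(\ell)/\ell$ is bounded away from zero on each $(0,\bar\ell]$. Hence $\gamma$ is admissible in (10), and $\chi$ increases from $-\infty$ to $+\infty$.

Since $\mu\le2\mu(\ell)$ on $[\ell-\mu(\ell),\ell]$, we have $\chi(\ell-\mu(\ell))\le\chi(\ell)-1$. Consider the continuous function

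$$W(z):=\exp\big(\chi(V(z))-\tfrac14\arctan\tau\big),\qquad W:=0\ \text{ on }\mathcal A.$$

By (14), outside $\mathcal A$,

$$D^+W\le-\frac{W}{8(1+\tau^2)},\qquad W(z^+)\le e^{\pi/4-1}W(z)\le e^{-1/5}W(z).$$

By continuity, $W$ cannot increase from zero along a flow, and jumps from $\mathcal A$ remain in $\mathcal A$. Therefore, while a solution stays in $\mathcal B$,

$$\chi(V(z(t,j)))\le\chi(V(z(0,0)))+\pi/4-j/5,\tag{15}$$

with $\chi(0):=-\infty$. In particular, the solutions from $K$ satisfy $V\le\bar\ell$ for a common $\bar\ell<1$.

*Completeness.* Since $\tau\le T+h_{\bar\ell}$, every flow interval is bounded, and the state has a limit at its end. This limit is in $\mathcal Z$ by Lemma 1(i), and then in $\mathcal B$ by Proposition 2. So solutions do not leave $\mathcal B$.

At a point of $\mathcal B$ with $p=r$, the solution can jump. At a point with $p<r$, we have $\tau<T+h$, and $v>0$ if $p=-r$, so it can flow by Peano's theorem. Maximal solutions are therefore walks. Their timers are uniformly bounded and

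$$t=jT+\tau(t,j)-\tau(0,0),\tag{16}$$

so they are defined for all $t\ge0$.

*Exponential bound.* On $(0,\bar\ell]$ we have $2/\ell\le\chi'(\ell)\le M_1/\ell$ for some $M_1$. Hence (15) gives

$$V(z(t,j))\le M_2\,e^{-j/(5M_1)}V(z(0,0)).\tag{17}$$

It remains to compare $V$ with $|z|_{\mathcal A}$. Near $\mathcal A$, the zero input lands within $O(|z|_{\mathcal A})$ of $(0,\bar v)$. So $V(z)=O(|z|_{\mathcal A})$ by Lemma 2(i), and this bound extends to $\mathcal B$ because $V<1$.

Conversely, let $\ell=V(z)$ be small, and follow the plan backwards from its landing for a time $\rho\le\min\{s(z),T+1\}$. By Lemma 2(i), it stays within $O(\ell)$ of $(x_r(T-\rho),T-\rho)$. For $\rho\ge T$, the reference position is at most $-r-\bar v(\rho-T)$, whereas $p\ge-r$. Thus $s(z)\le T+O(\ell)$ and $|z|_{\mathcal A}=O(\ell)$.

The solutions from $K$ are uniformly bounded, since their plans have bounded durations and land in $S_{\bar\ell}$. Hence $|z|_{\mathcal A}=O(V(z))$ along all of them, and (13) follows from (16) and (17). ∎

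For $h=\infty$, the set $\mathcal B=\mathcal R$ does not depend on the timer, so arbitrarily large synchronization errors are recovered. In this case, a state of $\mathcal Z$ with $v\ge0$ belongs to $\mathcal B$ exactly when

$$p+v>-a,\qquad(p+a)^2-v^2<4ra.$$

Indeed, these inequalities say that $u=-a$ arrives with speed above $r-a$. If the first fails, no input arrives. If only the second fails, then $p\ge a$, so $v$ stays nonnegative and $v^2-(p+a)^2$ cannot increase.

## 5 Comparisons and limitations

### 5.1 Saturated linear feedback

By Theorem 1(i), the true basin of the controller of [1] lies in $\overline{\mathcal B}$, whatever its gains. That controller is continuous on all of $\mathcal C$, so the next result shows that it always misses an open part of $\mathcal B$. The result also explains why our feedback is required to be continuous only on $\mathcal B$.

**Proposition 3.** *Let $a\le r$ and $h<\infty$. For every continuous feedback $\mathcal C\to[-a,a]$, there is a nonempty open subset of $\mathcal B$ from which no closed-loop solution is a walk.*

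**Proof.** Choose $w^*$ with $\Phi_a^-(w^*)=2h$, so that $(h,w^*)\in S_1$. For small $\epsilon>0$, let $z$ be the state from which the input equal to $-a$ on $[0,\epsilon]$ and to $a$ on $(\epsilon,2\epsilon]$ arrives at time $2\epsilon$ with this landing. Then $z\in\mathcal R\subset\overline{\mathcal B}$, $\underline w_a(2\epsilon)=w^*$ and $f_1^-(2\epsilon)=h$.

No other input from $z$ lands in $S_1$. A longer duration gives $\theta>h$, and a shorter one is excluded by Lemma 3(i). With the same duration, any other input gives $w>w^*$ by Lemma 1(ii).

Closed-loop inputs are continuous in time, so no closed-loop solution from $z$ has its first landing in $S_1$. By the Arzelà–Ascoli theorem, the same holds on a neighborhood of $z$. This neighborhood meets $\mathcal B$, and Proposition 1 completes the proof. ∎

As an illustration, take the data of [1, Section 5]: $\omega\approx4.11$ rad/s, $r=0.15$ m, $a=0.075$ m, a period of $1.2$ s, and $h=T$. At the start of a synchronized step ($p=-r$, $\tau=0$), membership in $\mathcal B$ reads $\Phi_a^\pm(v)<T$. Evaluating (6) gives velocities between approximately $0.31$ and $1.28$ m/s. At zero position error, the ellipsoid reported in [1] allows a velocity error of about $\pm0.015$ m/s. On this slice, our certified interval is about thirty times longer.

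### 5.2 Overlapping footprints

If $a>r$, Theorem 1 can still be applied with the smaller input bound $r$, but it no longer asserts maximality. The next result shows that assumption (2) cannot be removed. Just before a foot switch, the robot must choose between stepping at once and backing up, which is an obstruction of the kind discussed in [10].

**Proposition 4.** *Let $r<a<2r$. There is $T>0$ such that, with $h=T$, no feedback $\mathcal B\to[-a,a]$ that is locally Lipschitz outside $\mathcal A$ generates, from every point of $\mathcal B$, a walk remaining in $\mathcal B$.*

**Proof.** Formula (4) for $\sigma:=\sigma_{-a}$ now holds for all $w\ge0$, and $\sigma'(0)=-1/(a-r)$. Choose $T=\sigma(w_0)$ with $w_0\in(0,\sqrt{ra})$ so small that $T<\sigma(0)<2T$. Then $w_a^-=w_0$.

For a landing, put $N:=\theta+\sigma(w)$. The next delay is at least $N-T$, so every landing of a walk satisfies $N\le2T$.

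Conversely, a landing with $0<w<w_0$, $|\theta|<T$ and $N<2T$ can be continued with strict margins. To see this, apply (7) with $c<a$ close to $a$. One step brings the speed into $[w_c^-,w_c^+]$, with a delay in $(-T,T)$, and all later steps last $T$. These steps respect the state constraints, because $\ddot v=v$ and $v$ is positive at both ends of each step.

Let $z_\epsilon(t)$ be the flow with $u=a$ and $z_\epsilon(0)=(r-\epsilon,0,\tau_0)$. Applying $u=-a$ from $z_0(t)$ produces the landing speed $w=\sqrt{2a(a-r)}\,|t|+o(t)$, after a further time $(w+(a-r)t)/(a+r)+o(t)$. The corresponding value $N(t)$ satisfies

$$N(t)-N(0)=\frac2{a+r}\Big(at-r\sqrt{\frac{2a}{a-r}}\,|t|\Big)+o(t).$$

Since $a<2r$, this is negative for all small $t\ne0$. Fix a small $t_0>0$, and choose $\tau_0$ so that $N(\pm t_0)<2T<N(0)$. The delays of these landings are close to $2T-\sigma(0)\in(0,T)$. For small $\epsilon>0$, consider the connected set

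$$\Gamma:=\{z_{\epsilon'}(-t_0):|\epsilon'|\le\epsilon\}\cup\{z_\epsilon(t):-t_0\le t\le0\}.$$

We have $\Gamma\subset\mathcal B$. From the first part of $\Gamma$, apply $u=-a$. From the second, apply $u=a$ until $z_\epsilon(t_0)$ and then $u=-a$. In both cases the first contact with $p=r$ is transversal and has $N<2T$, and this persists when the input is slightly scaled down.

By (3), every admissible flow from $\Gamma$ has $v>0$ while $\tau<\tau_0$. If its first contact occurs exactly at $\tau_0$, then

$$\int\sinh(\tau_0-\tau)(a-u)\,d\tau\le\epsilon,\qquad w=\int\cosh(\tau_0-\tau)(a-u)\,d\tau.$$

Splitting the second integral at $\tau_0-\sqrt\epsilon$ gives $w=O(\sqrt\epsilon)$. For small $\epsilon$, the contact state then has $N>2T$ and is not in $\mathcal B$.

A feedback as in the statement would thus split $\Gamma$ into two sets, according to whether the first contact occurs before or after $\tau_0$. Up to $\tau_0$ the speed is $O(t_0)$, so these solutions avoid $\mathcal A$. By continuous dependence and transversality, both sets are open in $\Gamma$. The first contains $z_{-\epsilon}(-t_0)$ and the second contains $z_\epsilon(0)$. This contradicts connectedness. ∎

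## 6 Conclusions

For the hybrid LIPM with non-overlapping footprints, we identified the largest possible basin of attraction up to its boundary. We showed that one continuous static feedback attains it, with complete and exponentially convergent solutions.

Evaluating the feedback (10) requires a search over the two scalars $\ell$ and $s$, using the explicit functions (9). The averaging function $\gamma$ is defined through constants that we have not evaluated numerically. Practical values for it, the coupling with the lateral motion, and tests on a full-body model remain to be studied.

## References

[1] R. Bertollo, G. Lunardi, A. Del Prete and L. Zaccarian. Hybrid Lyapunov-based feedback stabilization of bipedal locomotion based on reference spreading. *Automatica*, 2025. Numbering and numerical data refer to arXiv:2405.02184.

[2] S. Kajita, T. Yamaura and A. Kobayashi. Dynamic walking control of a biped robot along a potential energy conserving orbit. *IEEE Transactions on Robotics and Automation*, 8(4):431–438, 1992.

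[3] T. Koolen, T. de Boer, J. Rebula, A. Goswami and J. Pratt. Capturability-based analysis and control of legged locomotion, Part 1. *International Journal of Robotics Research*, 31(9):1094–1113, 2012.

[4] M. Khadiv, A. Herzog, S. A. A. Moosavian and L. Righetti. Walking control based on step timing adaptation. arXiv:1704.01271.

[5] M. H. Yeganegi et al. Robust walking based on MPC with viability guarantees. arXiv:2010.04514.

[6] J. J. Choi, A. Agrawal, K. Sreenath, C. J. Tomlin and S. Bansal. Computation of regions of attraction for hybrid limit cycles using reachability: an application to walking robots. arXiv:2201.08538.

[7] V. Madabushi, A. Harapanahalli, S. Coogan and M. Tucker. Differentiable invariant sets for hybrid limit cycles with application to legged robots. arXiv:2604.05108.

[8] T. Hu and Z. Lin. *Control Systems with Actuator Saturation*. Birkhäuser, 2001.

[9] J.-Y. Favez, Ph. Mullhaupt, B. Srinivasan and D. Bonvin. A globally stabilising controller under saturated input for linear planar systems with one unstable pole. *American Control Conference*, 2004.

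[10] E. D. Sontag. Stability and stabilization: discontinuities and the effect of disturbances. arXiv:math/9902026.

[11] R. Goebel, R. G. Sanfelice and A. R. Teel. *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[12] F. Blanchini. Set invariance in control. *Automatica*, 35(11):1747–1767, 1999.

## A Proof of Lemma 1

(i) If $p(s)=r$, then

$$p(t)-r=v(s)\sinh(t-s)+\int_s^t\sinh(t-\rho)(r-u(\rho))\,d\rho.$$

The integral is nonnegative for both signs of $t-s$. So $v(s)>0$ implies $p>r$ after $s$, which also settles the case $p(0)=r$. If $p(0)<r$, then $v(s)\le0$ would give $p(0)\ge r$, so $v(s)>0$.

Symmetrically, once $p=-r$ and $v\le0$, we have $p\le-r$ forever. Hence an arriving input keeps $p>-r$ on $(0,s)$.

(ii) By (3), $s$ is an arrival time if and only if $u=-b$ gives $p(s)\ge r$ and $u=b$ gives $p(s)\le r$. By (i), these times form the interval between the arrival times of the two constant inputs, which may be infinite. This proves the claims about $J_b$. At an endpoint of $J_b$, only the corresponding constant input arrives.

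For interior $s$, we use the classical bang-bang argument. Let $u^*$ equal $b$ on $[0,s-\delta]$ and $-b$ afterwards. It arrives at $s$ exactly when $2b\cosh\delta=b(1+\cosh s)+r-p_0(s)$, and its landing speed is then $\overline w_b(s)$. For any input $u$ arriving at $s$, (3) gives

$$\overline w_b(s)-v(s)=\int_0^s\big[\cosh(s-\rho)-\coth\delta\,\sinh(s-\rho)\big](u-u^*)\,d\rho.$$

The bracket is negative before $s-\delta$ and positive afterwards. The integral is therefore nonnegative, and it vanishes only if $u=u^*$ almost everywhere. The lower endpoint is symmetric, and intermediate speeds follow by convexity.

(iii) Let $Y'=(\theta',w')$ and $s'=s+\theta'-\theta$, and extend $u$ by zero. At time $s'$, the pair $(p,v)$ is within $O(|Y'-Y|)$ of $(r,w')$. The inverse controllability Gramian on $[0,s']$ removes this error with an additional input of amplitude $O(|Y'-Y|)$. All bounds are uniform on the stated compact sets. ∎

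## B Proof of Lemma 2

Let $\Psi_\ell:=\Phi_{c_\ell}^++\Phi_{c_\ell}^-$, so that $\Psi_\ell\le2h_\ell$ on $S_\ell$. Consider the relatively open set

$$U:=\{(\ell,w):0<\ell\le\bar\ell,\ \Psi_\ell(w)<3h_\ell\}.$$

On $U$ we have $\Psi_{\bar\ell}(w)\le3h_{\bar\ell}$, so $w$ lies in a compact interval $I\subset(0,\infty)$ containing $\bar v$. Each nonzero term of (6) evaluates $\sigma_u(w_j)$ at a pair with $|u|\le r$, $w_j\in I$ and $\sigma_u(w_j)\le T+3h_{\bar\ell}$. These pairs form a compact set on which $\sigma$ is smooth and $\partial_w\sigma<0$.

Consecutive nonzero terms thus differ by at least a fixed multiple of $c_\ell$. If there are $n$ of them, their sum is at least a fixed multiple of $c_\ell\,n(n-1)$. Since $h_\ell/c_\ell$ is bounded, $n$ is bounded on $U$. Consequently, for some $M$, the following hold on $U$:

- $|w^2-\bar v^2|\le4rc_\ell(n+1)\le M\ell$;
- $\Phi_{c_\ell}^\pm(w)$ are locally $M$-Lipschitz in $(\ell,w)$;
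- where $\Psi_\ell$ is positive, it decreases at rate at least $1/M$ as $w$ moves towards $\bar v$.

Item (i) follows from the first property and from $S_\ell\supset[-h_\ell,h_\ell]\times[w_{c_\ell}^-,w_{c_\ell}^+]$. Item (ii) follows from the second property, the monotonicity of $\Phi^\pm_c$ in $c$, and $dh_\ell/d\ell\ge\min\{h,1\}$.

For (iii), take $(\theta,w)\in S_\ell$ and $\epsilon\le\ell/C$ with $C$ large. By the Lipschitz bound, the segment from $(\ell,w)$ to $(\ell-\epsilon,w)$ stays in $U$. Hence $(\theta,w)$ violates each inequality defining $S_{\ell-\epsilon}$ by at most $M'\epsilon$, for a fixed $M'$.

Moving $w$ towards $\bar v$ by at most $2MM'\epsilon$ achieves $\Psi_{\ell-\epsilon}(w)\le2h_{\ell-\epsilon}$, without increasing either violation. The section of $S_{\ell-\epsilon}$ at this speed is a nonempty interval, and $\theta$ is within $M'\epsilon$ of it. ∎

## C Proof of Lemma 3

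Write $b=b_\ell$ and $c=c_\ell$. We parametrize the extremal inputs of Lemma 1(ii) by their switching time $t$, and denote by $(p,v)$ the state at the switch. The time $t$ is a continuous function of $s$. By (3), it is strictly increasing in $s$ for the inputs attaining $\overline w_b$, and strictly decreasing for those attaining $\underline w_b$.

**Item (i).** The input is $-b$ up to $t$ and $b$ afterwards. Hence

$$\underline w_b^2=v^2-(p-b)^2+(r-b)^2,\qquad\frac d{dt}\,\underline w_b^2=4bv.$$

Arrival requires $p+v>b$. If $v\le0$, this gives $\underline w_b<r-b<\bar v$, so $\Phi_c^-(\underline w_b)$ vanishes locally. If $v>0$, then $\underline w_b$ increases with $t$. Thus $\Phi_c^-(\underline w_b)$ is nondecreasing in $t$ and nonincreasing in $s$, which proves (i).

**Item (ii).** The input is now $b$ up to $t$ and $-b$ afterwards. Put

$$y:=p+v+b>0,\qquad m:=-2vy,\qquad E:=v^2-(p+b)^2=-y^2-m,\qquad d:=r-c.$$

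Then $w:=\overline w_b=\sqrt{E+(r+b)^2}$, and

$$s=t+\ln\frac{w+r+b}{y},\qquad\dot y=y-2b,\qquad\dot E=-4bv=\frac{2bm}y.\tag{18}$$

*Step 1: an elementary bound.* We claim that

$$-4b^2\le E\le0\quad\Longrightarrow\quad w>d\ \text{ and }\ E+4b^2\le\Big(\frac{32}{31}\Big)^2(w-d)^2.\tag{19}$$

In this range, $w\le r+b$ and $w^2-(r-b)^2\ge4b(r-b)$. By (2) and (8), $0<b-c\le b(r-b)/(16r)$. Therefore

$$w-r+b\ge\frac{2b(r-b)}r\ge32(b-c),$$

so that $w-d\ge\frac{31}{32}(w-r+b)>0$. The claim follows because

$$(w-r+b)^2-(E+4b^2)=2(r-b)(r+b-w)\ge0.$$

*Step 2: reduction to smooth functions.* Let $t_1<t_2$ correspond to $s_1<s_2$. By assumption, $w>d$ at both endpoints. At an interior minimum of $E$, we have $v=0$ and $\ddot E=-4b(p-b)\ge0$, so $0<p+b\le2b$. Then (19) gives $w>d$ there as well. Hence $w>d$ throughout $[t_1,t_2]$.

With $w_j:=\sqrt{w^2+4rcj}$, we can write $f_\ell^+=\tau-T+\max_{n\ge0}L_n$, where the functions

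$$L_n(t):=t-\ln y+\ln(w+r+b)+\sum_{j=0}^{n-1}\big(\sigma_{-c}(w_j)-T\big)$$

are smooth. If (ii) failed, $f_\ell^+$ would attain its maximum over $[t_1,t_2]$ at an interior point, and so would some $L_n$. It thus suffices to prove that $\ddot L_n>0$ at every interior critical point of $L_n$.

Let $g(E)$ be minus the derivative, with respect to $E$, of the last two terms of $L_n$. By (18),

$$\dot L_n=\frac{2b}y\,(1-mg).$$

We always have $g\ge-1/(2w(w+r+b))$. If $v\ge0$, then $v<w$ and $y<w+r+b$, so $mg<1$. At a critical point we therefore have

$$v<0,\qquad m>0,\qquad mg=1,\qquad n\ge1,\qquad d<w<r+b.$$

*Step 3: bounds on $g$.* Set

$$\alpha:=\frac1{2w(w-d)},\qquad\beta:=\frac{w-d}w\in(0,1).$$

Use the logarithm in (4) for $j=0$ and the integral for $j\ge1$. This gives $g=g_0+g_1$, with

$$
\begin{aligned}
g_0&=\alpha\Big(1-\frac{w-d}{w+r+b}-\frac w{w_1}\cdot\frac{w-d}{w_1+r+c}\Big),\\
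g_1&=\frac12\sum_{j=1}^{n-1}\int_{-r}^r\big(w^2-d^2+4rcj+(\rho+c)^2\big)^{-3/2}d\rho.
\end{aligned}
$$

Each of the two subtracted terms in $g_0$ increases with $w$ and is less than $(b+c)/(2r+b+c)<1/2$. With primes denoting $d/dE$, we also have $\alpha'=-(1+\beta)\alpha^2$ and $g_1'\le0$. Hence

$$0<g_0<\alpha,\qquad g'\le g_0'\le-(1+\beta)\alpha g_0\le-(1+\beta)g_0^2.\tag{20}$$

Moreover, $r\ge b$, $c\ge15b/16$ and $\sum_{j\ge1}j^{-3/2}<2.62$ give

$$0\le g_1\le r\sum_{j\ge1}(4rcj)^{-3/2}<\frac3{8b^2}.\tag{21}$$

*Step 4: the second derivative.* Define

$$q:=mg_0=1-mg_1\in(0,1],\qquad\nu:=\frac{\dot m}{\dot E}=\frac{y^2(2b-y)}{bm}-1.$$

The last identity follows from $m=-E-y^2$ and (18). At the critical point $\dot E>0$, and (20) gives

$$\frac d{dt}(mg)=\frac{\dot E}m\,(\nu+m^2g')\le\frac{\dot E}m\,\big(\nu-(1+\beta)q^2\big).$$

So it is enough to show $\nu<(1+\beta)q^2$. Suppose instead that $\nu\ge(1+\beta)q^2$. Then $\nu>0$, so $0<y<2b$ and

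$$(1+\nu)m=\frac{y^2(2b-y)}b\le\min\Big\{4b^2-y^2,\ \frac{32}{27}b^2\Big\}.\tag{22}$$

The first bound in (22) gives $0<\nu m\le E+4b^2$. Thus (19) applies, and

$$2\beta q^3\le\nu q\le\nu m\alpha\le(E+4b^2)\,\alpha\le\Big(\frac{32}{31}\Big)^2\frac\beta2.$$

It follows that $q^3\le(32/31)^2/4<8/27$, that is, $q<2/3$.

The second bound in (22), together with (21), gives

$$(1+q^2)(1-q)\le(1+\nu)\,m\,g_1\le\frac{12}{27}.$$

The left-hand side is decreasing in $q$ and equals $13/27$ at $q=2/3$. This contradicts $q<2/3$. Hence $mg$ has a negative derivative at the critical point, so $\ddot L_n>0$. ∎
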